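# Exact Worst-Case Rates for Norm-Corrective Matching Pursuit and an Optimal Variant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locatello, Khanna, Tschannen and Jaggi proved a $1/T$ rate for norm-corrective matching pursuit on smooth convex objectives, with a constant that depends on the atomic norms of all iterates. We remove this dependence. Let $L$ be the smoothness constant, and let $\beta$ be the atomic distance from the starting point to a solution, multiplied by the radius of the atom set and divided by the oracle accuracy. The worst-case error of the unmodified algorithm is $(\frac14+o(1))L\beta^2\ln T/T$, where both the logarithm and the constant are sharp. We then give a variant, again with one gradient, one projection and one oracle call per iteration, whose error relative to a global minimizer is at most $(\frac12+o(1))L\beta^2/T$. No method with $T$ oracle calls has a smaller leading constant. The best general bound known before was $2L\beta^2/T$, for the fully corrective method, and we show that this method cannot do better.

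## 1 Introduction

Matching pursuit (MP) methods minimize a convex function over the span of a set of atoms, adding one atom per iteration. Locatello et al. (2017) analyzed them for arbitrary atom sets and introduced a *norm-corrective* variant. This variant updates all active weights by a least-squares projection, so it avoids re-optimizing the objective.

Their main sublinear guarantee (Theorem 2 there) is
$$
f(x_T)-f(x^\star)\le \frac{4\left(\frac2\delta L\rho^2r^2+f(x_0)-f(x^\star)\right)}{\delta T+4},
\qquad \rho\ge\max\{\|x^\star\|_{\mathcal A},\|x_0\|_{\mathcal A},\dots,\|x_T\|_{\mathcal A}\}. \tag{1}
$$
Here $r$ is the radius of the atom set and $\delta$ is the oracle accuracy. The constant $\rho$ depends on the run, and $\|x^\star\|_{\mathcal A}$ does not control it. Even for least squares with unit atoms and $\|x^\star\|_{\mathcal A}\le1$, the third iterate can have arbitrarily large atomic norm (Siegel and Xu, 2022, Proposition 1).

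This paper determines what can be guaranteed in terms of the solution alone:

- We prove an $O(\ln T/T)$ rate for norm-corrective MP with no assumption on its iterates or on level sets. A minimizer need not exist (Theorem 1).
- We match this rate, including the leading constant, for every oracle accuracy. In particular, (1) is false with $\|x^\star\|_{\mathcal A}$ in place of $\rho$, whatever the constant (Theorem 4 and Corollary 5).
- We give an inertial variant that removes the logarithm and has the smallest possible leading constant (Theorem 2 and Proposition 7).
- We show that the worst-case error of fully corrective MP is asymptotically four times that of our variant (Theorem 6).

**Notation.** Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal A=-\mathcal A\subset\mathcal H$ is a bounded set of radius $r=\sup_{z\in\mathcal A}\|z\|>0$. The atomic norm is $\|x\|_{\mathcal A}=\inf\{c>0:x\in c\operatorname{conv}(\mathcal A)\}$. For a finite set $\mathcal S$, $P_{\mathcal S}$ is the orthogonal projection onto $\operatorname{lin}(\mathcal S)$. We write $H_T=\sum_{k=1}^T1/k\le1+\ln T$.

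## 2 Corrective Matching Pursuit

We minimize over $\operatorname{lin}(\mathcal A)$ a convex function $f:\mathcal H\to\mathbb R$ whose gradient is $L$-Lipschitz on $\mathcal H$ in the Hilbert norm. The atoms are accessed through a linear minimization oracle (LMO) of accuracy $\delta\in(0,1]$. Given $d\in\mathcal H$, it returns an atom $z=\mathrm{LMO}(d)$ with
$$
\langle d,z\rangle\le\delta\inf_{a\in\mathcal A}\langle d,a\rangle .
$$
We call any such atom *admissible*. For a starting point $x_0$ and a comparison point $u$, both in $\operatorname{lin}(\mathcal A)$, our complexity constant is
$$
\beta(u):=r\,\|u-x_0\|_{\mathcal A}/\delta .
$$
We use the oracle only through the following consequence of symmetry. If $\mathcal S$ contains $z=\mathrm{LMO}(d)$, then
$$
|\langle d,u-x_0\rangle|\le\delta^{-1}\|u-x_0\|_{\mathcal A}\,|\langle d,z\rangle|\le\beta(u)\,\|P_{\mathcal S}d\|. \tag{2}
$$

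Algorithm 1 is Algorithm 4, Variant 1, of Locatello et al. (2017), without the optional modification of atoms.

> **Algorithm 1: Norm-Corrective Matching Pursuit**
>
> Start from $x_0\in\operatorname{lin}(\mathcal A)$ and $\mathcal S=\{x_0\}$. For $t=0,1,\dots$:
> 1. Add $z_t=\mathrm{LMO}(\nabla f(x_t))$ to $\mathcal S$.
> 2. Set $x_{t+1}=P_{\mathcal S}\big(x_t-\frac1L\nabla f(x_t)\big)$.

*Fully corrective* MP replaces step 2 by $x_{t+1}\in\arg\min_{\operatorname{lin}(\mathcal S)}f$, assuming these minima exist. For $f=\frac12\|\cdot-y\|^2$ and $L=1$, both methods are orthogonal matching pursuit.

The fully corrective method satisfies the known bound
$$
f(x_T)-f(u)\le 2L\beta(u)^2/T \tag{3}
$$
(Shalev-Shwartz et al., 2010; Li and Zhang, 2026, Lemma 3.5). Indeed, $\nabla f(x_t)\perp x_t-x_0$, so (2) bounds the error by $\beta(u)\|P_{\mathcal S}\nabla f(x_t)\|$. While the error is positive, its reciprocal therefore grows by at least $1/(2L\beta(u)^2)$ per step. This orthogonality fails for Algorithm 1.

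## 3 An Inertial Norm-Corrective Algorithm

Our variant projects only partially and adds momentum. It applies the oracle to the residual of the projection. Given a budget $T\ge1$, set
$$
m=\lceil T^{2/3}\rceil,\qquad \alpha_t=\tfrac12\min\{t+1,m\},\qquad \Lambda_t=\sum_{k=0}^{t-1}\alpha_k,\qquad c=\frac{\sqrt{2/m}}{\Lambda_T}.
$$

> **Algorithm 2: Inertial Norm-Corrective Matching Pursuit**
>
> Start from $y_0=v_0=x_0\in\operatorname{lin}(\mathcal A)$ and $\mathcal S=\{x_0\}$. For $t=0,\dots,T-1$:
> 1. Set $w_t=(\Lambda_ty_t+\alpha_tv_t)/\Lambda_{t+1}$ and $b_t=w_t-\frac{\alpha_t^2}{L\Lambda_{t+1}}\nabla f(w_t)$.
> 2. Set $y_{t+1}=P_{\mathcal S}b_t+(b_t-P_{\mathcal S}b_t)/(1+c\alpha_t^2)$.
> 3. Set $v_{t+1}=(\Lambda_{t+1}y_{t+1}-\Lambda_ty_t)/\alpha_t$.
> 4. Add $z_t=\mathrm{LMO}(P_{\mathcal S}b_t-b_t)$ to $\mathcal S$.
>
> Return $x_T=P_{\mathcal S}y_T$.

**Discussion.** Each iteration uses one gradient, one projection and one oracle call, as in Algorithm 1. The output is a combination of $x_0$ and $T$ atoms. The method does not use $\delta$, $r$ or any atomic norm. It does need $T$ in advance, and it evaluates gradients at points outside $\operatorname{lin}(\mathcal S)$.

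## 4 Sublinear Convergence Rates

The proofs for this section and the next are in the Appendix.

**Norm-corrective matching pursuit.** The first result replaces (1) for Algorithm 1.

**Theorem 1.** *Let $u\in\operatorname{lin}(\mathcal A)$ be arbitrary and let $\beta=\beta(u)$. For every $T\ge1$, Algorithm 1 satisfies*
$$
f(x_T)-f(u)\le\frac{L\beta^2}{4T}\Big(\sqrt{H_T}+5\Big)^2 \tag{4}
$$
*and*
$$
f(x_T)-f(u)+\frac{L\|x_T-x_0\|^2}{2(T+1)}\le\frac{L\beta^2(H_T+3)}{2(T+1)}. \tag{5}
$$
*Moreover, with $R=\max_{t<T}\|x_t-x_0\|$,*
$$
f(x_T)-f(u)\le L\,\frac{(R+\beta)^2+\beta^2}{T}. \tag{6}
$$

The right-hand sides of (4) and (5) do not depend on the run. Bound (4) has the sharp leading constant, while (5) is smaller for moderate $T$. Both imply $f(x_T)\to\inf_{\operatorname{lin}(\mathcal A)}f$.

Bound (6) keeps the $1/T$ rate of (1), but it needs the iterates to be bounded only in the Hilbert norm. For $x_0=0$ and $u=x^\star$ we have $R\le r\rho$ and $\beta\le r\rho/\delta$. Hence (6) is at most $5Lr^2\rho^2/(\delta^2T)$, whereas (1) is asymptotically at least $8Lr^2\rho^2/(\delta^2T)$.

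**The inertial variant.** Algorithm 2 removes the logarithm and improves on (3).

**Theorem 2.** *Suppose that $x^\star\in\operatorname{lin}(\mathcal A)$ minimizes $f$ over $\mathcal H$, and let $\beta=\beta(x^\star)$. For every $T\ge1$, Algorithm 2 satisfies*
$$
f(x_T)-f(x^\star)\le\frac{L\beta^2}{2T}\Big(1+\sqrt2\,T^{-1/3}\Big)^3 .
$$

This is below (3) for all $T\ge14$, and the ratio tends to $1/4$.

If the atoms span a dense subspace, every minimizer over $\operatorname{lin}(\mathcal A)$ satisfies the hypothesis. Otherwise the theorem applies in the closed span of $\mathcal A$, and the algorithm then needs the gradient of the restriction of $f$ to that space. Unlike (3) and Theorem 1, Theorem 2 makes no claim about arbitrary comparison points.

## 5 Lower Bounds

**Definition 3.** An instance is *normalized* if $L=1$, $r\le1$, $x_0=0$, and $f$ has a global minimizer $x^\star$ with $\|x^\star\|_{\mathcal A}\le1$. For fixed $\delta$, the *worst-case error* $\mathcal E_T$ of a method is the supremum of $f(x_T)-f(x^\star)$ over normalized instances and admissible oracle answers.

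**Theorem 4.** *For every $\delta\in(0,1]$, Algorithm 1 has worst-case error*
$$
\mathcal E_T=(1+o(1))\,\frac{\ln T}{4\delta^2T}\qquad(T\to\infty).
$$
*The lower bound holds with finite atom sets in finite dimension.*

In the hard instances, a first phase carries the iterates to distance about $\beta\sqrt{\ln T}$ from the solution, which is as far as (5) allows. The remaining steps are gradient descent along a nearly flat slope. These instances depend on $T$, but they can be combined into one.

**Corollary 5.** *Let $\delta\in(0,1]$ and let $0<\psi(t)=o(\ln t)$. There is a normalized instance and a run of Algorithm 1 on it such that*
$$
\limsup_{t\to\infty}\frac{t\,(f(x_t)-f(x^\star))}{\psi(t)}=\infty .
$$

Next, the gap between (3) and Theorem 2 is a property of the algorithms and cannot be closed by a better analysis.

**Theorem 6.** *For every $\delta\in(0,1]$, fully corrective MP has $\mathcal E_T=(2+o(1))/(\delta^2T)$.*

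Finally, a version of the standard simplex example shows that Theorem 2 is asymptotically optimal.

**Proposition 7.** *Any method that calls the LMO at most $T$ times and returns a point in the span of the answers has*
$$
\mathcal E_T\ge\frac1{2(1+\delta\sqrt{T+1})^2},
$$
*even if it knows $f$ completely.*

The following asymptotic values are therefore exact.

| Method | Access to $f$ per atom | $\delta^2\mathcal E_T\sim$ |
|---|---|---|
| Norm-corrective MP | one gradient | $\ln T/(4T)$ |
| Fully corrective MP | one gradient and an exact minimization | $2/T$ |
| Algorithm 2 | one gradient | $1/(2T)$ |
| Best possible method | unrestricted | $1/(2T)$ |

## 6 Relation to Prior Work

**Bounds involving iterates or level sets.** Locatello et al. (2018) replace $\rho$, for single-atom updates, by the atomic radius of the initial level set. Giang-Tran et al. (2026) also assume that this radius is finite, and Combettes and Pokutta (2019) assume coercivity. The radius is infinite whenever the set of minimizers in $\operatorname{lin}(\mathcal A)$ is unbounded.

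Bound (1) also covers single-atom updates (Variant 0). Theorem 1 cannot extend to them, since their worst-case exponent for the squared error in least squares is only about $0.36$ (Klusowski and Siegel, 2023).

**Bounds involving the solution.** Rates of order $1/T$ are known for methods that minimize $f$ over a subspace containing the current iterate (Shalev-Shwartz et al., 2010; Temlyakov, 2012; Gao and Petrova, 2015). The best constant we know of for general smooth $f$ is the one in (3).

For $\delta=1$, the constant $\frac12$ was known in two situations. Orthogonal matching pursuit attains it for least squares (DeVore and Temlyakov, 1996). Maurey's sampling argument attains it when an optimal atomic decomposition of $x^\star$ is given (Pisier, 1981; Shalev-Shwartz et al., 2010). Theorem 2 attains it asymptotically for all smooth convex objectives, from gradients and oracle calls alone.

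Faster rates hold under further assumptions on the atoms, such as finite dimension with a suitable sampling distribution (Locatello et al., 2018) or small metric entropy (Siegel and Xu, 2022; Li and Zhang, 2026). Our results concern arbitrary atom sets and do not supersede these.

**Techniques.** Algorithm 2 is an accelerated proximal gradient method (Nesterov, 2004; Beck and Teboulle, 2009) with a growing quadratic penalty, a combination used for fixed constraints by Tran-Dinh (2019). Here the penalty is the squared distance to a subspace that grows greedily.

Smoothing a maximum of affine functions is a standard source of lower bounds (Guzmán and Nemirovski, 2015). Prescribing a trajectory and then interpolating it follows Taylor et al. (2017). The second phase in Theorem 4 adapts the worst case of gradient descent found by Drori and Teboulle (2014).

## Appendix A: Proofs of the Main Results

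Dividing $f$ by $L$, we take $L=1$. We use two standard facts.

**(F1)** (Nesterov, 2004, Theorem 2.1.5, whose proof applies in any Hilbert space.) If $f$ is convex and $1$-smooth, then for all $x,y$,
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac12\|\nabla f(x)-\nabla f(y)\|^2 .$$

**(F2)** (Moreau, 1965.) Let $h:\mathcal H\to\mathbb R$ be convex and continuous. Its envelope $f(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ is convex and $1$-smooth, with the same minimizers and minimum value as $h$. If $g\in\partial h(y)$, then $\nabla f(y+g)=g$ and $f(y+g)=h(y)+\frac12\|g\|^2$.

### A.1 Proof of Theorem 1

Let $P_t$ be the projection onto $\operatorname{lin}\{x_0,z_0,\dots,z_t\}$ and let $g_t=\nabla f(x_t)$, so that $x_{t+1}=x_t-P_tg_t$. Put
$$
\varepsilon_t=f(x_t)-f(u),\quad R_t=\|x_t-x_0\|,\quad s_t=\langle g_t,x_t-x_0\rangle,\quad b_t=\|P_tg_t\|,
$$
and, for $t\ge1$, put $c_t=\|P_{t-1}g_t\|\le b_t$. We have $s_0=0$. For $t\ge1$ we have $s_t\le c_tR_t$, since $x_t-x_0$ lies in the range of $P_{t-1}$.

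Convexity with (2), and expansion of the square, give
$$
\varepsilon_t\le s_t+\beta b_t,\qquad R_{t+1}^2=R_t^2-2s_t+b_t^2. \tag{7}
$$
By (F1),
$$
\varepsilon_t-\varepsilon_{t+1}\ge\langle g_{t+1},P_tg_t\rangle+\tfrac12\|P_t(g_t-g_{t+1})\|^2=\tfrac12(b_t^2+c_{t+1}^2). \tag{8}
$$
Define $\eta_t=\varepsilon_t-b_t^2/2$. Then (7) and (8) yield, for $t\ge1$,
$$
\eta_{t-1}\ge\varepsilon_t+\tfrac12c_t^2,\qquad \eta_{t-1}-\eta_t\ge\tfrac12b_t^2,\qquad R_t^2\le2\sum_{k<t}(\beta b_k-\eta_k). \tag{9}
$$

**Proof of (5).** Summation by parts gives
$$
\sum_{k<T}\eta_k=T\eta_{T-1}+\sum_{k=1}^{T-1}k(\eta_{k-1}-\eta_k)\ge T\varepsilon_T+\frac12\sum_{k=1}^{T-1}kb_k^2 .
$$
Also $\varepsilon_T\le\beta b_0-\frac12\sum_{k<T}b_k^2$ by (7) and (8). Combining these two bounds with (9),
$$
R_T^2+2(T+1)\varepsilon_T\le(4\beta b_0-b_0^2)+\sum_{k=1}^{T-1}\big(2\beta b_k-(k+1)b_k^2\big)\le\beta^2(H_T+3).
$$

**Proof of (6).** From now on we may assume $E:=\varepsilon_T>0$. Then
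$$E\le\eta_{T-1}\le\dots\le\eta_0\le\beta b_0-b_0^2/2,$$
so $\beta>0$, $b_0\le2\beta$ and $E\le\eta_0\le\beta^2/2$.

Let $1\le t<T$ and $\Gamma=(b_t^2+c_t^2)/2$. Since $c_t^2\le\Gamma$, $b_tc_t\le\Gamma$ and $b_t^2\le2\Gamma$,
$$
\varepsilon_t^2\le(R_tc_t+\beta b_t)^2\le\Gamma\big((R_t+\beta)^2+\beta^2\big).
$$
By (9) and $c_t\le b_t$,
$$
\frac1{\eta_t}-\frac1{\eta_{t-1}}\ge\frac{\Gamma}{(\varepsilon_t-b_t^2/2)(\varepsilon_t+c_t^2/2)}\ge\frac\Gamma{\varepsilon_t^2}\ge\frac1{(R_t+\beta)^2+\beta^2}. \tag{10}
$$
Summing over $t$ and using $1/\eta_0\ge2/\beta^2$ proves (6).

**Proof of (4).** For $k<T$ write $\eta_k=\bar\eta_k+\xi_k$ with $\bar\eta_k=\min\{\eta_k,2E\}$. Both parts are nonnegative and nonincreasing, and $\bar\eta_0-\bar\eta_{T-1}\le E$. For $k\ge1$, (9) gives
$$b_k\le\sqrt{2(\xi_{k-1}-\xi_k)}+\sqrt{2(\bar\eta_{k-1}-\bar\eta_k)}.$$
We insert this into the last inequality of (9). For the $\xi$ terms we use $\sum_{k<t}\xi_k\ge\sum_{k=1}^{t-1}k(\xi_{k-1}-\xi_k)$ and $2\beta\sqrt{2a}-2ka\le\beta^2/k$. For the $\bar\eta$ terms we use Cauchy–Schwarz. With $b_0\le2\beta$, this gives for $0\le t\le T$
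$$
R_t^2+2\sum_{k<t}\bar\eta_k\le M:=\beta^2(H_T+4)+2\beta\sqrt{2TE}.
$$
Consequently,
$$
Y_t:=(\sqrt M+\beta)^2+\beta^2-2\sum_{k<t}\bar\eta_k\ \ge\ (R_t+\beta)^2+\beta^2>0 .
$$

Let $\theta_{-1}=\frac12$ and $\theta_t=E/\bar\eta_t$ for $0\le t<T$. This sequence is nondecreasing and lies in $[\frac12,1]$. Put $\phi_t=\theta_t(1-\theta_t)$. For $0\le t<T$,
$$
\phi_{t-1}-\phi_t=(\theta_t-\theta_{t-1})(\theta_t+\theta_{t-1}-1)\ge(2\theta_{t-1}-1)\,E/Y_t .
$$
This is trivial if $\theta_{t-1}=\frac12$. Otherwise $t\ge1$ and $\eta_t\le\eta_{t-1}<2E$, so it follows from (10).

Since $Y_t-Y_{t+1}=2E/\theta_t$, we obtain
$$
\phi_{t-1}Y_t-\phi_tY_{t+1}\ge E\big(1-2(\theta_t-\theta_{t-1})\big).
$$
Summing over $0\le t<T$ gives $Y_0/4\ge(T-1)E$. Using $E\le\beta^2/2$ and $\sqrt M\ge2\beta$,
$$
4TE\le(\sqrt M+\beta)^2+3\beta^2\le(\sqrt M+\tfrac32\beta)^2 .
$$
Thus $X=\sqrt{4TE}/\beta$ satisfies $X\le\frac32+\sqrt{H_T+4+\frac32X}$. Either $X\le\frac32$, or squaring gives $(X-\frac94)^2\le H_T+7$. In both cases $X\le\sqrt{H_T}+5$. ∎

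### A.2 Proof of Theorem 2

Let $F=f-f(x^\star)\ge0$, and let $Q_t$ be the projection onto the orthogonal complement of $\{x_0,z_0,\dots,z_{t-1}\}$. Define
$$
\Phi_t=\Lambda_tF(y_t)+\tfrac12\|v_t-x^\star\|^2+\tfrac c2\Lambda_t^2\|Q_ty_t\|^2 .
$$
We claim that
$$
\Phi_{t+1}\le\Phi_t+\tfrac c2\alpha_t^2\beta^2 . \tag{11}
$$

Put $g=\nabla f(w_t)$ and $d=\Lambda_{t+1}Q_ty_{t+1}$. Step 2 of the algorithm says that $y_{t+1}=b_t-c\alpha_t^2Q_ty_{t+1}$. Hence
$$
v_{t+1}-v_t=\frac{\Lambda_{t+1}}{\alpha_t}(y_{t+1}-w_t)=-\alpha_t(g+cd). \tag{12}
$$
With $k=\min\{t+1,m\}$ we have $\Lambda_{t+1}\ge k(k+1)/4\ge\alpha_t^2$.

Apply smoothness between $w_t$ and $y_{t+1}$. Then apply convexity at $w_t$ against $y_t$ and $x^\star$, with weights $\Lambda_t$ and $\alpha_t$. Using (12),
$$
\begin{aligned}
\Lambda_{t+1}F(y_{t+1})-\Lambda_tF(y_t)&\le\alpha_t\langle g,v_{t+1}-x^\star\rangle+\tfrac12\|v_{t+1}-v_t\|^2\\
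&=\tfrac12\|v_t-x^\star\|^2-\tfrac12\|v_{t+1}-x^\star\|^2+c\,\alpha_t\langle d,x^\star-v_{t+1}\rangle .
\end{aligned}
$$

The oracle is called at a positive multiple of $-d$, and $d\perp x_0$. So (2) gives $\langle d,x^\star\rangle\le\beta a$, where $a=\|(I-Q_{t+1})d\|$. By Pythagoras, $\|d\|^2=a^2+\Lambda_{t+1}^2\|Q_{t+1}y_{t+1}\|^2$. Step 3 now yields
$$
\begin{aligned}
\alpha_t\langle d,x^\star-v_{t+1}\rangle&=\alpha_t\langle d,x^\star\rangle-\|d\|^2+\langle d,\Lambda_tQ_ty_t\rangle\\
&\le\alpha_t\beta a-\tfrac12a^2-\tfrac12\Lambda_{t+1}^2\|Q_{t+1}y_{t+1}\|^2+\tfrac12\Lambda_t^2\|Q_ty_t\|^2 .
\end{aligned}
$$
Since $\alpha_t\beta a-a^2/2\le\alpha_t^2\beta^2/2$, this proves (11).

We have $\|x_0-x^\star\|\le\beta$ and $\sum_{t<T}\alpha_t^2\le m\Lambda_T/2$. Summing (11) therefore gives $\Phi_T\le\frac12\beta^2(1+\sqrt{m/2})$.

By (F1) and $\nabla f(x^\star)=0$, we have $\|\nabla f(y_T)\|^2\le2F(y_T)$. Since $x_T=y_T-Q_Ty_T$, smoothness and Cauchy–Schwarz give
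$$
F(x_T)\le\Big(\sqrt{F(y_T)}+\tfrac1{\sqrt2}\|Q_Ty_T\|\Big)^2\le\Big(\frac1{\Lambda_T}+\frac1{c\Lambda_T^2}\Big)\Phi_T\le\frac{\beta^2(1+\sqrt{m/2})^2}{2\Lambda_T}.
$$
As $m\le T$, we have $\Lambda_T=m(2T-m+1)/4$. With $s=T^{-1/3}\le1$, we conclude that
$$
F(x_T)\le\frac{\beta^2(1+\sqrt{2/m})^2}{2T-m+1}\le\frac{\beta^2}{2T}\cdot\frac{(1+\sqrt2s)^2}{1-s/2}\le\frac{\beta^2}{2T}(1+\sqrt2s)^3. \qquad∎
$$

### A.3 Proof of Theorem 4

The upper bound is (4).

For the lower bound, note that rescaling all atoms by a common factor does not change the iterates. Replacing $f$ by $s^2f(\cdot/s)$ multiplies the iterates by $s$ and the errors by $s^2$. Hence an instance with $x_0=0$, $\beta(x^\star)\le\bar\beta$ and error $\varepsilon$ gives a normalized instance with error $\varepsilon/(\delta\bar\beta)^2$.

**Parameters.** Fix $W\in(0,\frac12)$. For an integer $N$, define $K$ and $\sigma$ by
$$
K^2\sum_{i\ge N}\frac{\ln i}{(i+1)^2}=W^2,\qquad \sigma=\frac{K^2}N .
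$$
As $N\to\infty$ we have $K^2\sim W^2N/\ln N$, so $K\to\infty$ and $\sigma\to0$. We assume $K\ge2$ and $\sigma\le\delta^2/2$, which imply $N\ge4K$. We write $o_N(1)$ for quantities that tend to zero as $N\to\infty$, uniformly in $n$ below and in all indices.

Let $n>N$, and work in the space with orthonormal basis $e_N,\dots,e_n$. Define
$$
q_i=\frac K{i+1}\ \ (i<n),\qquad q_n=\frac\delta2,\qquad q=\sum_iq_ie_i,\qquad \pi_{j,l}=\prod_{i=j}^{l-1}(1-q_i).
$$
The vector $q$ will be the minimizer. Note that $q_n\ge K/(n+1)$, that $\sum_{i<n}q_i^2\le\sigma$, and that $\|q\|\le\delta$. Telescoping and Bernoulli's inequality give
$$
\sum_{i=j}^{l-1}\pi_{j,i}q_i=1-\pi_{j,l}\quad(l\le n+1),\qquad \pi_{j,l}\le(j/l)^K\quad(l\le n). \tag{13}
$$

For $N\le j\le n$, put
$$v_j=\sum_{i=j}^n\pi_{j,i}e_i,\qquad \omega_j=\langle v_j,q\rangle=1-\pi_{j,n+1}.$$
Then $v_j=e_j+(1-q_j)v_{j+1}$ for $j<n$. The sequence $\omega_j$ is nonincreasing, and $\max\{\delta/2,\,1-j/n\}\le\omega_j\le1$. Moreover,
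$$
\|v_j\|^2\le\frac{j+1}K\,\omega_j,\qquad \|v_j\|^2\le1+\frac j{2K-1}\le\frac jK . \tag{14}
$$
The first bound follows from $\frac K{j+1}\pi_{j,i}\le q_i$. The second follows by comparing $\sum_{i>j}(j/i)^{2K}$ with an integral.

**The trajectory.** Let $\ell_i=\sqrt{\ln i}$ and
$$
w_j=\sum_{N\le i<j}\ell_iq_ie_i,\qquad m_j=\frac{\omega_j}{\ell_j}\,w_j .
$$
Then $\|w_j\|\le W$, and the coordinates of $m_j$ satisfy
$$
0\le m_l(i)\le m_j(i)\le\omega_jq_i\qquad(i<j\le l). \tag{15}
$$
In particular $\|m_j\|^2\le\omega_j^2\sigma$. The atoms, negative gradients, iterates and proximal points will be, respectively,
$$
z_j=m_j+e_j,\qquad G_j=\frac{m_j+v_j}j,\qquad X_j=\sum_{N\le k<j}\frac{z_k}k,\qquad y_j=X_j+G_j .
$$
Observe that $X_N=0$ and $y_n=X_{n+1}$. For $N<l\le n$, the recursion for $v_j$ gives
$$
y_l-y_{l-1}=\frac{m_l+\tau_lv_l}l,\qquad \tau_l:=1-\frac l{l-1}(1-q_{l-1})=\frac{K-1}{l-1}.
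$$
Set $\zeta_l=\tau_l\|v_l\|^2$. By (14), $l-1\ge4K$ and $\tau_l\le K/l$,
$$
\zeta_l\le\Big(1-\frac1{2K}\Big)\omega_l,\qquad \zeta_l\le\frac12+o_N(1). \tag{16}
$$
Finally, let $\Delta_l=\langle G_l,y_l-y_{l-1}\rangle=(\|m_l\|^2+\zeta_l)/l^2$.

The next lemma shows that these data come from a convex function.

**Lemma 8.** *The inner product $\langle G_j,y_l-y_{l-1}\rangle$ is at most $\Delta_l$ if $j\ge l$, and at least $\Delta_l$ if $j<l$.*

*Proof.* Let $j\ge l$. We first show that $\langle m_j+v_j,v_i\rangle\le\|v_i\|^2$ for $i\le j$, by downward induction on $i$. Equality holds at $i=j$. For $i<j$, (15) and the induction hypothesis give
$$
\langle m_j+v_j,v_i\rangle\le q_i+(1-q_i)\|v_{i+1}\|^2=\|v_i\|^2-(1-q_i)\big(1-q_i\|v_{i+1}\|^2\big),
$$
and $q_i\|v_{i+1}\|^2\le1$ by (14). Also $\langle m_j+v_j,m_l\rangle\le\|m_l\|^2$ by (15). Hence the inner product in the lemma is at most $(\|m_l\|^2+\zeta_l)/(jl)\le\Delta_l$.

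Now let $j<l$, and write $\pi=\pi_{j,l}$ and $\chi=1-j/l$. By (15),
$$
\langle m_j,m_l\rangle\ge\|m_l\|^2-\omega_l\sum_{i=j}^{l-1}q_i^2\ge\|m_l\|^2-\omega_l\sigma\chi .
$$
By (13),
$$
\langle v_j,m_l+\tau_lv_l\rangle\ge(1-\pi)\,\omega_l\,\ell_j/\ell_l+\pi\zeta_l .
$$
Both inner products are nonnegative. Since $\ln t/t$ decreases for $t\ge3$, we have $\frac{l\ell_j}{j\ell_l}\ge\sqrt{l/j}\ge1+\chi/2$. Therefore, using (16),
$$
\begin{aligned}
l^2\big(\langle G_j,y_l-y_{l-1}\rangle-\Delta_l\big)&\ge(1-\pi)\big(\omega_l(1+\chi/2)-\zeta_l\big)-\omega_l\sigma\chi\\
&\ge\omega_l\Big((1-\pi)\frac{1+K\chi}{2K}-\sigma\chi\Big).
\end{aligned}
$$
By (13), $\pi\le(1-\chi)^K\le1/(1+K\chi)$. So the last expression is at least $\omega_l\chi(\frac12-\sigma)\ge0$. ∎

Define $C_j=\sum_{l=j+1}^n\Delta_l$ and the affine functions $h_j(y)=C_j-\langle G_j,y-y_j\rangle$. Summing Lemma 8 over the indices $l$ between $i$ and $j$ gives
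$$
h_j(y_i)\le C_i=h_i(y_i)\qquad\text{for all }i,j. \tag{17}
$$

**The values at $q$.** We have
$$h_j(q)=C_j+\|G_j\|^2+\langle G_j,X_j\rangle-\langle G_j,q\rangle .$$
We bound the four terms as follows.

- By (16), $C_j\le(\frac12+o_N(1))(\frac1j-\frac1n)\le(\frac12+o_N(1))\,\omega_j/j$.
- By (14) and (15), $\|G_j\|^2\le o_N(1)\,\omega_j/j$.
- Since $\sum_{k=N}^j1/(k\ell_k)\le2\ell_j$, both $\|X_j\|$ and $\|X_{j+1}\|$ are at most $1+2W\ell_j$. Hence $\langle G_j,X_j\rangle=\langle m_j,X_j\rangle/j\le(2W^2+o_N(1))\,\omega_j/j$.
- Since $\langle m_j,q\rangle\ge0$, we have $\langle G_j,q\rangle\ge\omega_j/j$.

Let $\kappa=\frac14-W^2>0$. For all sufficiently large $N$, and for all $n$ and $j$, it follows that
$$
h_j(q)\le-\kappa\,\omega_j/j\le-\kappa\delta/(2n). \tag{18}
$$
We now fix such an $N$.

**The distance travelled.** Let $D=\|y_n-q\|$. We claim that $D\sim2W\sqrt{\ln n}$ as $n\to\infty$. The upper bound follows from the estimate of $\|X_{n+1}\|$ above.

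For the lower bound, fix an integer $J>N$. For $J\le k\le n/J$ we have $m_k\ge(1-1/J)\,w_J/\ell_k$ coordinatewise. All summands of $X_{n+1}$ have nonnegative coordinates, and $\sum_{J\le k\le n/J}1/(k\ell_k)\sim2\ell_n$. Hence
$$\liminf_{n\to\infty} D/\ell_n\ge2(1-1/J)\|w_J\|.$$
The right-hand side tends to $2W$ as $J\to\infty$, which proves the claim.

**The objective.** Given a large $T$, set
$$n=\lfloor T/\ln^2T\rfloor,\qquad \gamma=\frac D{2T},\qquad a=\frac{y_n-q}D .$$
Then $\gamma D=O(\ln T/T)=o(1/n)$ and $\gamma=o(1/(n\ell_n))$. Also $\|y_l-y_{l-1}\|\ge\|m_l\|/l\ge\delta\ell_Nq_N/(2n\ell_n)$. So, for large $T$,
$$
\gamma D\le\kappa\delta/(2n),\qquad \gamma\le\|y_l-y_{l-1}\|\quad(N<l\le n). \tag{19}
$$
Since $\tau_l\le1$, we have $\Delta_l\ge\|y_l-y_{l-1}\|^2$. Together with (19), this gives $C_j\ge\gamma\|y_j-y_n\|$.

Let $f$ be the envelope of
$$
h(y)=\max\Big\{\max_jh_j(y),\ \ \gamma\langle a,y-y_n\rangle,\ \ -\gamma D\Big\}.
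$$
By (17) and the bound on $C_j$, the piece $h_j$ is active at $y_j$. Thus (F2) gives
$$
\nabla f(X_j)=-G_j\qquad(N\le j\le n). \tag{20}
$$
By (17)–(19) and $C_n=0$, the piece $\gamma\langle a,y-y_n\rangle$ is active at both $y_n$ and $q$. All pieces are affine, so it is active on the whole segment between them. In particular, $q$ minimizes $h$ and $f$, with value $-\gamma D$. For $0\le i<2T$, applying (F2) at $y=y_n-(i+1)\gamma a$ gives
$$
\nabla f(y_n-i\gamma a)=\gamma a,\qquad f(y_n-i\gamma a)=-(i+\tfrac12)\gamma^2 . \tag{21}
$$

**The atoms.** Let
$$\mathcal A=\{\pm z_N,\dots,\pm z_n\}\cup\Big\{\pm\frac q{\delta(1+\sigma)}\Big\}.$$
Then $r^2\le1+\sigma$ and $\beta(q)\le(1+\sigma)^{3/2}$. The following inner products are nonnegative, and (13) and (15) give

- $j\langle G_j,z_j\rangle=1+\|m_j\|^2$;
- $j\langle G_j,z_k\rangle\le\|m_j\|^2+(1-\pi_{j,k})+\pi_{j,k}=1+\|m_j\|^2$ for $k>j$;
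- $j\langle G_j,z_k\rangle\le\sigma+q_N\le1$ for $k<j$;
- $j\langle G_j,q\rangle\le1+\sigma$.

Hence $z_j$ is an admissible answer to the query $-G_j$.

**The run.** The atoms $z_N,\dots,z_j$ span $\operatorname{lin}\{e_N,\dots,e_j\}$, and the projection of $G_j$ onto this space is $z_j/j$. By (20), Algorithm 1 with these answers visits $X_N,X_{N+1},\dots$ and reaches $y_n$ at time $t_0=n-N+1\in[1,T]$.

The active atoms then span the whole space, so all further steps are gradient steps. By (21), $x_{t_0+i}=y_n-i\gamma a$ for $0\le i\le2T$, and the run ends at $q$. At time $T$,
$$
f(x_T)-f(q)\ge\gamma D-T\gamma^2=\frac{D^2}{4T}\sim\frac{W^2\ln T}T .
$$
After normalization,
$$\liminf_{T\to\infty}\frac{\delta^2T\,\mathcal E_T}{\ln T}\ge\frac{W^2}{(1+\sigma)^3}.$$
Letting $N\to\infty$ and then $W\to\frac12$ completes the proof. ∎

### A.4 Proof of Corollary 5

Take $W=0.4$ in Section A.3. For large $N$, and then large $T$, we obtain normalized finite-dimensional instances whose atoms span the space and which have three properties:

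- The error at time $T$ is at least $\ln T/(8T)$.
- The run reaches the minimizer in finitely many steps, with nonzero gradients until then.
- The initial gradient has norm at most $\|G_N\|/\delta\le1/(\delta\sqrt{KN})$.

We choose such instances successively for $k=1,2,\dots$. In the $k$-th, subtract the minimum value and replace the objective $f$ by $f_k=4^{-k}f(2^k\,\cdot)$. Its minimizer $x_k^\star$ then has atomic norm at most $2^{-k}$.

Call $\max_z|\langle\nabla f_i(x),z\rangle|$, taken over the atoms of instance $i$, the *score* of $x$. Choose $N_k$ so that $\|\nabla f_k(0)\|$ is smaller than every score met before termination in the runs $i<k$. Let $S_k$ be the total length of those runs. Then choose $T_k\ge k$ so large that $4^{-k}\ln T_k\ge8k\,\psi(S_k+T_k)$.

On the orthogonal sum of the spaces, let $f=\sum_kf_k$ and $x^\star=\sum_kx_k^\star$. Since $0\le f_k\le\frac12\|\cdot-x_k^\star\|^2$, the function $f$ is finite, convex and $1$-smooth, and $x^\star$ minimizes it. As atoms, take the union of all the atom sets together with $\pm x^\star$. The point $x^\star$ lies in the closed convex hull of the union, so adding it changes neither the radius nor the optimal value of any oracle query. The instance is normalized.

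By the choice of $N_k$, it is admissible to perform the runs one after another: finished blocks have zero gradient, and later blocks have smaller scores than the current one. The projections act block by block. At time $t=S_k+T_k$ we therefore have $t\,(f(x_t)-f(x^\star))\ge k\,\psi(t)$. ∎

### A.5 Proof of Theorem 6

The upper bound is (3).

For the lower bound, take $N$, $K$, $\sigma$ and $\tau_l$ as in Section A.3, but work with an infinite orthonormal basis $(e_i)_{i\ge N}$ and with $q_i=K/(i+1)$ for all $i$. Define $q$, $\pi_{j,l}$ and $v_j=\sum_{i\ge j}\pi_{j,i}e_i$ as before. Let
$$
z_k=e_k+\sum_{N\le i<k}q_ie_i,\qquad \mathcal A=\{\pm z_k:k\ge N\}\cup\{\pm q/\delta\}.
$$
Then $\beta(q)^2\le1+\sigma$. By (13), $\langle v_j,q\rangle=1$, and $\langle v_j,z_k\rangle$ equals $1$ for $k\ge j$ and $0$ for $k<j$. So $z_j$ is admissible for every positive multiple of $-v_j$.

Put
$$
\lambda=\frac KN+\frac K{2K-1},\qquad \alpha=\frac1{\lambda(1+1/K)},\qquad G_j=\frac{\alpha v_j}j,\qquad C_j=\frac{\lambda\alpha^2}j .
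$$
The second bound in (14) still holds and gives $\|G_j\|^2\le C_j/K$. Hence $C_j+\|G_j\|^2\le\alpha/j$.

Let $X_N=0$ and $X_j=z_{j-1}$ for $j>N$. Define
$$y_j=X_j+G_j,\qquad h_j(y)=C_j+\|G_j\|^2-\langle G_j,y\rangle .$$
Then $h_j(y_j)=C_j$ and $h_j(q)\le0$. For $i>j$ we have $\langle G_j,X_i\rangle=\alpha/j$, so $h_j(y_i)\le-\langle G_j,G_i\rangle\le0$.

For $i<j$ we have $\langle G_j,X_i\rangle=0$ and $\langle G_i,G_j\rangle=\prod_{l=i+1}^j(1-\tau_l)\,\|G_j\|^2$. Therefore
$$
h_j(y_i)\le C_j+\|G_j\|^2\sum_{l=i+1}^j\tau_l\le C_j+\lambda\alpha^2\sum_{l=i+1}^j\frac1{l(l-1)}=C_i .
$$

Let $f$ be the envelope of the Lipschitz convex function $\max\{0,\sup_jh_j\}$. By (F2), $q$ minimizes $f$ with value $0$, while $\nabla f(X_j)=-G_j$ and $f(X_j)\ge C_j$.

The vector $G_j$ is orthogonal to $\operatorname{lin}\{z_N,\dots,z_{j-1}\}$, which contains $X_j$. So $X_j$ minimizes $f$ on this subspace, and by (F1) every other minimizer on it has the same gradient. The oracle may therefore answer $z_N,z_{N+1},\dots$, whichever minimizers the method selects. The error at time $T$ is then at least $\lambda\alpha^2/(N+T)$.

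After normalization, $\liminf_T\delta^2T\mathcal E_T\ge\lambda\alpha^2/(1+\sigma)$. The right-hand side tends to $2$ as $N\to\infty$. ∎

### A.6 Proof of Proposition 7

Let $n=T(T+1)$. In $\mathbb R^n$, take a unit vector $e$ and unit vectors $w_1,\dots,w_n\perp e$ forming a regular simplex centered at the origin, so that $\langle w_i,w_k\rangle=-1/(n-1)$ for $i\ne k$. With $\eta^2=1/(1+\delta\sqrt{T+1})$, set
$$
x^\star=\eta e,\qquad z_k=\delta x^\star+\sqrt{1-\eta^2}\,w_k,\qquad \mathcal A=\{\pm x^\star,\pm z_1,\dots,\pm z_n\},\qquad f=\tfrac12\|\cdot-x^\star\|^2 .
$$
This instance is normalized. The average of the $z_k$ is $\delta x^\star$, so for every query the best of the atoms $\pm z_k$ is admissible. Let the oracle always return it.

The output is then $x=\sum_ka_kz_k$ with at most $T$ nonzero coefficients. With $s=\sum_ka_k$,
$$
\Big\|\sum_ka_kw_k\Big\|^2=\frac{n\sum_ka_k^2-s^2}{n-1}\ge s^2\Big(\frac1T-\frac1n\Big)=\frac{s^2}{T+1}.
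$$
Applying Cauchy–Schwarz to $1=(1-\delta s)+\delta s$, we obtain
$$
2f(x)\ge\eta^2(1-\delta s)^2+\frac{(1-\eta^2)s^2}{T+1}\ge\Big(\frac1{\eta^2}+\frac{\delta^2(T+1)}{1-\eta^2}\Big)^{-1}=\frac1{(1+\delta\sqrt{T+1})^2}. \qquad∎
$$
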